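\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\TV}{TV}

\title{\LARGE \bf Limit Points in Continuous-Time Successive Convexification and Their Worst-Case Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a successive convexification method can be both fast and guaranteed to have a limit point in continuous time. The problems have control-affine dynamics, convex constraints, and a convex running cost in the control. The dynamics contain a $C^p$ function of $n\ge3$ states, $p\ge2$, which the method learns by linearizing along one curve of bounded length per succession. A basic trust region scheme reduces the stationarity residual to $O(k^{-1/2})$ in $k$ successions, for every $n$. If the running cost is strictly convex, its controls also have strong limit points. For every other convex running cost, including minimum fuel, we construct a random problem that defeats every method. Almost surely, no subsequence of the controls converges in $L_1$ while its residual is $O(k^{-\nu})$ with $\nu>p/(n-1)$. This problem has a smooth optimal control, and all its stationary points are global minimizers. For $p\le n-1$ the exponent is sharp, and it is also the best exponent for global optimization. Thus, in the worst case, one limit point costs as many successions as the global optimum, up to subpolynomial factors. On a variant that is Lipschitz in time, every faster method must produce controls whose total variation grows polynomially.
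\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

The Successive Convexification (\texttt{SCvx}) algorithm of Mao, Szmuk, and A\c{c}\i kme\c{s}e~\cite{mao2016} replaces a non-convex optimal control problem by a sequence of convex ones. It linearizes the dynamics, keeps each subproblem feasible with a \textit{virtual control}, and limits each step with a \textit{trust region}. It was designed to combine speed with guaranteed convergence, and it was analyzed in continuous time so that the guarantee would not depend on a mesh. The main theorem of~\cite{mao2016} asserts that the iterates have limit points and that these are stationary. The existence of limit points is deduced there from compactness of the feasible region. However, a set of measurable controls with values in a nontrivial convex set is not compact in any $L_r$ norm. In this paper, we ask whether \emph{any} efficient algorithm can provide this guarantee.

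Later work has avoided the difficulty in several ways. One is to discretize first~\cite{mao2018,luo2024,elango2024}. Bounded iterates then have limit points automatically, and the remaining issue is convergence of the whole sequence, which can fail for descent methods~\cite{absil2005} and is proved for \texttt{SCvx} in~\cite{luo2024} near sharp minimizers. Another is to enlarge the space of controls, following Williamson and Polak~\cite{williamson1976}, and accept relaxed controls as limits. Bonalli, Lew, and Pavone~\cite{bonalli2023} remain in continuous time and obtain Pontryagin extremals as limits. They assume either that the controls converge strongly, or that the control cost is strongly convex, together with qualification conditions. Compactness of approximately stationary controls is likewise taken as a hypothesis, of Palais--Smale type, in~\cite{coron2026}. Minimum-fuel costs, such as the one in the example of~\cite{mao2016}, are not strictly convex. For them, these results leave open whether a better update rule, a vanishing regularization, or randomization could supply strong limit points at the usual speed.

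Speed alone is well understood. First-order trust region methods for exact penalty functions reach a residual $\epsilon$ in $O(\epsilon^{-2})$ steps, in any dimension~\cite{cartis2011}. Lower bounds for approximate stationarity are given in~\cite{vavasis1993,carmon2020,bubeck2020,hollender2023}. Global optimization is far more expensive: the exponent of $1/\epsilon$ is proportional to the dimension, because a small well can be hidden anywhere~\cite{nemirovski1983}. These bounds concern a single output point. They do not address compactness of the sequence of outputs.

We show that, unless the running cost is strictly convex, this compactness has the complexity of global optimization. Suppose that the unknown part of the dynamics is a $C^p$ function of $n\ge3$ states, with $p\ge2$, and put
\begin{equation}\label{eq:nustar}
\nu_*\coloneqq p/(n-1).
\end{equation}
For control-affine problems with convex costs and constraints, the contributions are: 1) for every running cost that is not strictly convex, a random problem on which no method has a strongly convergent subsequence with residual $O(k^{-\nu})$, $\nu>\nu_*$ (Theorem~\ref{thm:main}); 2) for the same costs and dynamics that are Lipschitz in time, a polynomial lower bound on the total variation of the controls of any faster method (Theorem~\ref{thm:tv}); 3) for $p\le n-1$, a method that attains the exponent $\nu_*$ and converges strongly to a global minimizer of the penalized problem (Theorem~\ref{thm:upper}). The first two results allow arbitrary randomized methods with unlimited computation between linearizations. The first has no counterpart on a fixed mesh, where limit points cost nothing.

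The proofs borrow the hidden well from~\cite{nemirovski1983}. The idea of a path that can only be discovered one piece at a time comes from~\cite{vavasis1993,carmon2020}, and a hidden channel is used in~\cite{kornowski2022} for nonsmooth problems. Two ingredients are specific to continuous time. One trajectory visits infinitely many search problems in disjoint time windows, so that some well is still undiscovered at \emph{every} succession. The depth of that well then drives a switching function that oscillates faster as the depth decreases.

These are worst-case, asymptotic statements about the number of linearizations. They do not say that a particular vehicle model misbehaves. They also depend on finite smoothness: for fixed $n$, the obstruction to the rate $k^{-1/2}$ disappears once $p>(n-1)/2$.

\section{SUCCESSIVE CONVEXIFICATION}

\subsection{Problem Formulation}
The state is $x(t)\in\R^N$, the control is $u(t)\in\R^m$, and $q$ denotes the first $n$ components of $x$, where $3\le n\le N$. The dynamics on $[0,T]$ are
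\begin{equation}\label{eq:dyn}
\dot x=f(x,u,t)\coloneqq F\big(x,u,t,g(q)\big).
\end{equation}
The map $F$ is known. The function $g$, for instance an aerodynamic or gravity model, can only be evaluated. Taking $n=N$ and $F=g_0+\sum_iu_ig_i$ gives a completely unknown autonomous control-affine system. We write $|\cdot|$ for the Euclidean norm and $B(c,r)$ for a closed ball.

\begin{assumption}\label{as:data}
The map $F$ is affine in $u$, and $F$ and all its partial derivatives in $(x,u,g)$ are continuous. The function $g$ is of class $C^p$ on $\R^n$, for an integer $p\ge2$. Its components and their partial derivatives up to order $p$ are bounded by $1$. The functions $\varphi:\R^N\to\R$ and $\ell:\R^m\to\R$ are convex. The sets $U$, $X$, $X_T$ are convex and compact.
\end{assumption}

Fix a speed bound $V>0$. Let $Z$ be the set of pairs $z=(x,u)$, with $x$ Lipschitz and $u$ measurable, such that
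\begin{gather*}
x(0)=x_0,\quad x(T)\in X_T,\quad x(t)\in X,\\
u(t)\in U,\quad |\dot x(t)|\le V\quad\text{a.e.}
\end{gather*}
We assume that $Z$ is nonempty. The speed bound excludes no solution of \eqref{eq:dyn} if $V$ is large.

\begin{problem}[\textbf{Non-convex problem}]\label{prob:nc}
Find $z\in Z$ that satisfies \eqref{eq:dyn} and minimizes
\[
C(z)\coloneqq\varphi(x(T))+\int_0^T\ell(u(t))\,dt .
\]
\end{problem}

\subsection{Algorithm Description}

\subsubsection{Virtual Control}
The virtual control of $z\in Z$ is $v=\dot x-f(x,u,t)$. With a weight $\lambda>0$ and $\gamma(v)=\int_0^T\|v(t)\|_1dt$, the penalized cost is
\[
J(z)\coloneqq C(z)+\lambda\gamma(v),\qquad J^*\coloneqq\min_ZJ .
\]
A minimizer of $J$ with $v=0$ solves Problem~\ref{prob:nc}.

The set $Z$ is convex and weakly compact in $L_2$. Weak convergence in $Z$ implies uniform convergence of $x$ and weak convergence of $\dot x$. Since $f$ is affine in $u$, it also implies weak convergence of $v$. Hence each of the three terms of $J$ is weakly lower semicontinuous, and the minimum is attained.

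\subsubsection{Linearization}
Linearizing $f$ about $z$ gives the convex model
\begin{multline*}
L_z(z')\coloneqq C(z')\\
+\lambda\gamma\big(\dot x'-f(x,u',t)-f_x(x,u,t)(x'-x)\big).
\end{multline*}
It is also weakly lower semicontinuous on $Z$. Put $\|z\|_\infty=\max\{\|x\|_\infty,\|u\|_\infty\}$. By Taylor's formula there is a constant $M\ge1$, computable from the known data, such that
\begin{equation}\label{eq:model}
|J(z')-L_z(z')|\le M\|x'-x\|_\infty\|z'-z\|_\infty .
\end{equation}
The \textit{residual} of $z$ is the largest decrease that the model predicts,
\[
\chi(z)\coloneqq J(z)-\min_{z'\in Z}L_z(z')\ge0 .
\]
We call $z$ \textit{stationary} if $\chi(z)=0$.

\subsubsection{Trust Regions}
Let $D\ge1$ bound the diameter of $Z$ in $\|\cdot\|_\infty$. Algorithm~\ref{algo} is a version of \texttt{SCvx} with a fixed radius, imposed on both the state and the control.

\begin{algorithm}
\caption{\texttt{SCvx} with tolerance $\epsilon\in(0,1]$}\label{algo}
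\begin{algorithmic}
\STATE \textbf{Input} $z\in Z$. Set $\Delta=\epsilon/(2MD)$.
\STATE \textbf{Step 1} Let $z^+$ minimize $L_z(z')$ over all $z'\in Z$ with $\|z'-z\|_\infty\le\Delta$.
\STATE \textbf{Step 2} If $J(z)-L_z(z^+)\le\epsilon\Delta/D$, \textbf{return} $z$. Otherwise set $z\leftarrow z^+$ and repeat Step 1.
\end{algorithmic}
\end{algorithm}

The following estimate is standard; see~\cite{cartis2011}.

\begin{lemma}\label{lem:scvx}
Started at a point with $J(z)-J^*\le e$, Algorithm~\ref{algo} returns a point with $\chi\le\epsilon$ after at most $1+4MD^2e/\epsilon^2$ successions. It does not increase $J$, and it moves by at most $2De/\epsilon$ in $\|\cdot\|_\infty$.
\end{lemma}

\begin{proof}
Moving the fraction $\Delta/D$ of the way to a minimizer of $L_z$ over $Z$ shows that $J(z)-L_z(z^+)\ge(\Delta/D)\chi(z)$. So the returned point has $\chi\le\epsilon$. By \eqref{eq:model}, every accepted step lowers $J$ by at least $\epsilon\Delta/D-M\Delta^2=\epsilon\Delta/(2D)$. There are therefore at most $2De/(\epsilon\Delta)$ accepted steps, each of length at most $\Delta$.
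\end{proof}

Run Algorithm~\ref{algo} with $\epsilon=1,\frac12,\frac14,\dots$, and let $z^k$ be the latest point returned within $k$ successions. Then
\begin{equation}\label{eq:half}
\chi(z^k)=O(k^{-1/2}),
\end{equation}
with a constant that depends only on $M$, $D$, and the initial value of $J-J^*$.

\subsubsection{General Methods}
The lower bounds apply to a much larger class of algorithms.

\begin{definition}[\textbf{Method}]\label{def:method}
A method knows all the data except $g$. In its $k$th succession it selects a curve in $\R^n$ of length at most $VT$, receives $g$ and its derivatives along that curve, and then outputs a pair $z^k=(x^k,u^k)\in Z$. Its choices are arbitrary measurable functions of the answers received so far and of a random seed independent of $g$.
\end{definition}

Linearizing about any $z\in Z$ takes one succession. A method may also restart, regularize, average, refine a mesh, or probe curves unrelated to its outputs. It need not decrease $J$.

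\section{CONVERGENCE ANALYSIS}

We first settle strictly convex running costs. For all other running costs, we then construct test problems, derive the lower bounds, and show that their exponent is attained.

\subsection{Strictly Convex Running Costs}
The next result is a form of the classical principle that strict convexity upgrades weak convergence~\cite{visintin1984}.

\begin{theorem}\label{thm:strict}
Let $\ell$ be strictly convex on $U$. Every sequence $z^k\in Z$ with $\chi(z^k)\to0$ has a subsequence whose states converge uniformly and whose controls converge in $L_2$. Its limit is stationary.
\end{theorem}

\begin{proof}
Pass to a subsequence with weak limit $\bar z$. Since $x^k\to\bar x$ uniformly, \eqref{eq:model} gives
\[
J(z^k)\le\chi(z^k)+L_{z^k}(\bar z)\to J(\bar z).
\]
Each term of $J$ is weakly lower semicontinuous, so each converges. In particular $\int\ell(u^k)\to\int\ell(\bar u)$. Lower semicontinuity along $(u^k+\bar u)/2$ now yields
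\[
\int_0^T\Big[\frac{\ell(u^k)+\ell(\bar u)}2-\ell\Big(\frac{u^k+\bar u}2\Big)\Big]dt\to0 .
\]
By strict convexity and compactness of $U$, $u^k\to\bar u$ in measure, hence in $L_2$. It follows that $L_{z^k}(z')\to L_{\bar z}(z')$ for each $z'\in Z$. Letting $k\to\infty$ in $J(z^k)-L_{z^k}(z')\le\chi(z^k)$ gives $\chi(\bar z)=0$.
\end{proof}

\subsection{A Hidden Minimum}
A limit point need only be stationary. An ordinary hidden well is therefore useless to us, since a method could stop on the surrounding plateau. The next lemma tilts the plateau so that it has no critical point, and does so without revealing where the well is.

\begin{lemma}\label{lem:hide}
Let $n\ge3$, $p\ge2$, $K\in\mathbb N$, $\Lambda>0$, $A\ge1$, and $0<8\delta\le r\le1$. There are a constant $\mu>0$ and a random $C^\infty$ function $h:\R^n\to[0,\infty)$ with the following properties. The constants $C_1,C_2$ depend only on $n$ and $p$.
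\begin{enumerate}
\item[(i)] The function $h$ has exactly one critical point $c$. Moreover $|c|\le r/2$, $h(c)=0$, and $h(\xi)=\delta^p+\mu|\xi|^2$ for $|\xi|\ge r$.
\item[(ii)] On $B(0,2A)$, $h$ and its partial derivatives up to order $p$ are bounded by $C_1$.
\item[(iii)] Suppose that $K$ curves of length at most $\Lambda$ are chosen adaptively, and that $h$ and all its derivatives are revealed along each. The probability that $h<\delta^p$ somewhere on these curves is at most
\[
C_2K(\delta+\Lambda)\delta^{n-1}r^{-n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We drag the minimum of $|\xi|^2$ along a random polygon. Let $c_0=0$, let $c_1,\dots,c_K$ be independent and uniform on $B(0,r/2)$, and put $c=c_K$. For $\tau\in(0,\delta)$, to be chosen below, let $\mathcal T_i$ be the closed $\tau$-neighborhood of the segment $[c_{i-1},c_i]$.

Mollify the indicator of the $(2\tau/3)$-neighborhood of this segment with a fixed kernel of radius $\tau/3$. Multiply the result by $c_i-c_{i-1}$, and let $\Phi_i$ be the time-one flow of this vector field. The diffeomorphism $\Phi_i$ is the identity outside $\mathcal T_i$, and it translates $B(c_{i-1},\tau/3)$ onto $B(c_i,\tau/3)$. Define
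\[
H_0(\xi)=|\xi|^2,\qquad H_i=H_{i-1}\circ\Phi_i^{-1}.
\]
Then $H_i$ depends only on $c_1,\dots,c_i$, and its only critical point is $c_i$. It equals $|\xi-c_i|^2$ on $B(c_i,\tau/3)$, and it equals $H_{i-1}$ outside $\mathcal T_i$.

Let $\Pi$ be a radial diffeomorphism about $c$, with a fixed profile, that is the identity outside $B(c,2\delta)$ and equals $c+\tau(\xi-c)/(4\delta)$ on $B(c,\delta)$. Let $\beta$ be smooth and nondecreasing, with $\beta=0$ on $[0,\frac12]$ and $\beta=1$ on $[1,\infty)$. Set
\[
h(\xi)=\delta^p\beta\big(|\xi-c|/\delta\big)+\mu H_K(\Pi(\xi)).
\]
On $B(c,\delta)$ both terms are radial about $c$, and their sum has positive radial derivative away from $c$. Outside this ball the first term is constant and the second has no critical point. All the diffeomorphisms are the identity for $|\xi|\ge r$. This proves (i). Once $\tau$ is fixed, the derivatives of $H_K\circ\Pi$ up to order $p$ on $B(0,2A)$ are bounded uniformly in $c_1,\dots,c_K$. So (ii) holds for a small deterministic $\mu$.

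For (iii), consider a \textit{reference run} in which the $i$th curve $\Gamma_i$ is answered using $\delta^p+\mu H_i$ in place of $h$. In this run $\Gamma_i$ depends only on the seed and on $c_1,\dots,c_{i-1}$. Call the run \textit{bad} if some $\Gamma_i$ meets $B(c,2\delta)$, or meets a tube $\mathcal T_l$ with $l>i$. If the run is not bad, then $h=\delta^p+\mu H_i$ near $\Gamma_i$ for every $i$. By induction on $i$, the true run then coincides with the reference run, and $h\ge\delta^p$ on all its curves.

It remains to bound the probability of a bad run. The curve $\Gamma_i$ is covered by at most $1+\Lambda/\delta$ balls of radius $\delta$, and it is independent of $c$. It therefore meets $B(c,2\delta)$ with probability at most $(1+\Lambda/\delta)(6\delta/r)^n$.

For $l>i$, the pair $(c_{l-1},c_l)$ is independent of $\Gamma_i$. For each $t\in[0,1]$, the point $(1-t)c_{l-1}+tc_l$ has density at most $2^n/\operatorname{vol}B(0,r/2)$. Take $O(1/\tau)$ equally spaced values of $t$, and cover $\Gamma_i$ by $O(1/\tau)$ balls of radius $\tau$. A union bound shows that $\Gamma_i$ meets $\mathcal T_l$ with probability $O(\tau^{n-2})$, with a constant that depends only on $n,r,\Lambda$. Since $n\ge3$, we can choose $\tau$ so that the sum over all pairs $i<l$ is at most $(\delta/r)^n$. This proves (iii).
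\end{proof}

\subsection{The Test Problems}\label{sec:test}
In this subsection $\ell$ is not strictly convex on $U$. It is then affine on a segment $[u_-,u_+]\subset U$ with $u_-\ne u_+$. Let $\ell_0$ be an affine minorant of $\ell$ that touches it at the midpoint. The function $\tilde\ell=\ell-\ell_0$ is nonnegative and vanishes on the segment. Let $\theta=\theta(u)$ be an affine function with $\theta(u_\pm)=\pm1$, and put
\[
R=\max_U|\theta|,\quad A=2R\sqrt n,\quad\kappa=\frac1{8A},\quad\rho_j=\kappa^j .
\]
Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and let $o_j=4A\rho_je_1$ for $j\ge1$.

\subsubsection{The Known Dynamics}
Fix a smooth function $b:\R\to[0,2]$ with support in $(0,1)$ and integral $1$. For an interval $I$, let $b_I$ be its rescaling to $I$, again with integral $1$. Divide $[\frac1{j+1},\frac1j]$ into $n+2$ equal consecutive intervals $I_{j,0},\dots,I_{j,n+1}$, and write $b_{j,i}=b_{I_{j,i}}$. Let
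\[
E(w)=e^{-1/w}\ \ (w>0),\qquad E(w)=0\ \ (w\le0).
\]
The product $E(w)\sin(t/w)$, taken to be zero for $w\le0$, is smooth. Finally, let $\zeta$ be a Lipschitz function with $|\zeta|\le1$ that vanishes outside $[3,4]$.

Take $T=4$, $x=(q,s,w,y)\in\R^{n+3}$, $x_0=0$, $\varphi(x)=y$, and
\begin{equation}\label{eq:test}
\begin{aligned}
\dot q&=\sum_{j\ge1}\Big[(o_j-o_{j+1})b_{j,0}+\rho_j\theta\sum_{i=1}^nb_{j,i}e_i\Big],\\
\dot s&=g(q)\sum_{j\ge1}\rho_jb_{j,n+1},\qquad \dot w=b_{[1,2]}\theta,\\
\dot y&=b_{[2,3]}\Big[(3R-w)s+E(w)\big(5R+\theta\sin\tfrac tw\big)\Big]\\
&\qquad+s\zeta\theta-\ell_0(u).
\end{aligned}
\end{equation}
The factors $\rho_j$ decay geometrically, while the windows shrink only polynomially. Hence the series are smooth at $t=0$, and $F$ is of class $C^\infty$ when $\zeta=0$.

We now choose the constraints so that they play no role. For $z\in Z$ and a control $u'$ with values in $U$, let $x'$ solve
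\begin{equation}\label{eq:lin}
\dot x'=f(x,u',t)+f_x(x,u,t)(x'-x),\quad x'(0)=0 .
\end{equation}
Let $X=X_T$ be a box. The system is triangular. The components $q',w'$ and their speeds are bounded independently of $X$. The bounds for $s'$ involve only the $q$-sides of $X$, and those for $y'$ involve only the $q$-, $s$-, and $w$-sides. Choosing the sides in this order, and then $V$, we arrange that $(x',u')\in Z$ always holds. We also arrange that $(x_u,u)\in Z$, where $x_u$ solves \eqref{eq:test} with control $u$. These choices use only the bounds on $g$ in Assumption~\ref{as:data}.

\subsubsection{The Unknown Function}
Put
\[
\delta_j=\kappa^{j^2+1},\qquad K_j=\big\lceil\delta_j^{-(n-1)}\rho_j^{n+2}\big\rceil .
\]
Let $h_1,h_2,\dots$ be independent functions from Lemma~\ref{lem:hide}, with
\[
K=2K_j,\quad\Lambda=VT/\rho_j,\quad r=\rho_j,\quad\delta=\delta_j ,
\]
and let $c^j$ be the critical point of $h_j$. Let $\vartheta\ge0$ be a smooth cutoff that equals $1$ on $B(0,\frac32A)$ and is supported in $B(0,2A)$. Define
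\[
g(q)=\eta\sum_{j\ge1}\rho_j^{p+1}(\vartheta h_j)\Big(\frac{q-o_j}{\rho_j}\Big).
\]
The terms have disjoint supports, and their derivatives up to order $p$ are $O(\rho_j)$. So $g$ satisfies Assumption~\ref{as:data} for a small constant $\eta>0$.

\subsubsection{The Reduced Cost}
Fix a control $u$ and consider $x_u$. Let $\bar\theta_j\in\R^n$ have components $\int b_{j,i}\theta\,dt$, $1\le i\le n$. On $I_{j,n+1}$ the component $q$ rests at $o_j+\rho_j\xi_j$, where
\[
\xi_j=\sum_{i\ge j}\kappa^{i-j}\bar\theta_i=\bar\theta_j+\kappa\xi_{j+1}.
\]
We have $|\xi_j|\le A$, and hence $|\kappa\xi_{j+1}|\le\frac18$. From now on $s=s(u)$ and $w=w(u)$ denote the terminal values
\begin{equation}\label{eq:s}
s=\eta\sum_{j\ge1}\rho_j^{p+2}h_j(\xi_j),\qquad w=\int b_{[1,2]}\theta\,dt .
\end{equation}
Then $C(x_u,u)=\Psi+\int\tilde\ell(u)\,dt$, where
\begin{multline*}
\Psi=\Big(3R-w+\int\zeta\theta\,dt\Big)s\\
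+E(w)\Big(5R+\int b_{[2,3]}\theta\sin\tfrac tw\,dt\Big).
\end{multline*}
The coefficient of $s$ is at least $R$, so $\Psi\ge Rs\ge0$. Also $\partial\Psi/\partial w=P-s$, where $P=0$ for $w\le0$. For $w>0$,
\[
P=\frac{E(w)}{w^2}\Big(5R+\int b_{[2,3]}\theta\big(\sin\tfrac tw-t\cos\tfrac tw\big)dt\Big),
\]
and therefore
\begin{equation}\label{eq:P}
RE(w)/w^2\le P\le9RE(w)/w^2 .
\end{equation}

Let $\sigma(t)$ be the switching function, that is, the gradient of $\Psi$ with respect to $\theta(\cdot)$. It equals $b_{[2,3]}E(w)\sin(t/w)$ on $[2,3]$ and $s\zeta$ on $[3,4]$. Define
\[
G(u)=\int_0^4\max\big\{0,\ \tilde\ell(u)+\sigma\theta+|\sigma|\big\}\,dt .
\]
This functional is continuous in the $L_1$ norm of $u$. For every measurable set $I$ and every measurable $\theta'$ with $|\theta'|\le1$,
\begin{equation}\label{eq:G}
G(u)\ge\int_I(\sigma\theta+|\sigma|)\,dt\ge\int_I\sigma(\theta-\theta')\,dt .
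\end{equation}
Taking $I=[1,2]$ gives
\begin{equation}\label{eq:Gw}
G(u)\ge(P-s)(w-w')\quad\text{for all }|w'|\le1 .
\end{equation}

The next lemma shows that the virtual control cannot be used to make the residual small.

\begin{lemma}\label{lem:res}
There is a $\lambda_0$, independent of $g$, such that for all $\lambda\ge\lambda_0$ and $z=(x,u)\in Z$,
\[
\chi(z)\ge\gamma(v)+G(u),\qquad J(z)\ge\gamma(v)+C(x_u,u).
\]
\end{lemma}

\begin{proof}
Gronwall's inequality gives $\|x-x_u\|_\infty\le C_3\gamma(v)$. This proves the second bound for $\lambda\ge C_3+1$.

For a control $u'$, let $x'$ solve \eqref{eq:lin}. Then $d=x'-x$ satisfies
\[
\dot d=f_x(x,u,t)d+f_u(x,t)(u'-u)-v,\quad d(0)=0 .
\]
Let $d_0$ solve the same equation with $x$ replaced by $x_u$ and $v$ by $0$. Since $f_x$ and $f_u$ are Lipschitz in the state on $X$, another application of Gronwall's inequality gives $\|d-d_0\|_\infty\le C_4\gamma(v)$. Write $\theta'=\theta(u')$. The $y$-component of $d_0(4)$ is the derivative of $\Psi-\int\ell_0(u)$ in the direction $u'-u$. As $z'=(x',u')\in Z$ and $L_z(z')=C(z')$, we obtain
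\begin{multline*}
\chi(z)\ge(\lambda-C_4)\gamma(v)\\
+\int_0^4\big[\tilde\ell(u)-\tilde\ell(u')+\sigma(\theta-\theta')\big]dt .
\end{multline*}
Choose $u'=u$ where $\tilde\ell(u)+\sigma\theta+|\sigma|<0$. Elsewhere choose $u'=u_-$ if $\sigma\ge0$, and $u'=u_+$ if $\sigma<0$. The integral then equals $G(u)$. The constants $C_3,C_4$ depend on $g$ only through Assumption~\ref{as:data}, so we may take $\lambda_0=1+\max\{C_3,C_4\}$.
\end{proof}

\begin{lemma}\label{lem:stat}
If $G(u)=0$, then $s=0$, $w\le0$, and $C(x_u,u)=0$. For $\lambda\ge\lambda_0$ we have $J^*=0$, and every stationary point is a global minimizer with $v=0$. Moreover, some optimal control is of class $C^\infty$.
\end{lemma}

\begin{proof}
Let $G(u)=0$. We show by induction on $j$ that $\xi_j=c^j$. Suppose this holds for all indices below $j$. By changing $\theta$ on $I_{j,1},\dots,I_{j,n}$ to values in $[-1,1]$, we can move $\xi_j$ to any $\xi'\in B(0,\frac12)$. This leaves $\xi_i$ unchanged for $i>j$. It shifts $\xi_i$ for $i<j$, but without first-order effect, since $\nabla h_i(c^i)=0$. As $\partial\Psi/\partial s>0$, \eqref{eq:G} gives
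\[
\nabla h_j(\xi_j)\cdot(\xi_j-\xi')\le0\quad\text{for all }|\xi'|\le\tfrac12 .
\]
If $|\xi_j|\ge\rho_j$, the choice $\xi'=0$ contradicts Lemma~\ref{lem:hide}(i). So $|\xi_j|<\rho_j<\frac12$, which forces $\nabla h_j(\xi_j)=0$. Thus $\xi_j=c^j$.

It follows that $s=0$. Then \eqref{eq:Gw} with $w'=0$, together with \eqref{eq:P}, gives $w\le0$. Hence $\Psi=0$ and $\sigma=0$, and $G(u)=0$ now implies $\tilde\ell(u)=0$ a.e. So $C(x_u,u)=0$.

Next we construct a smooth control of zero cost, with values in $[u_-,u_+]$. We need $\bar\theta_j=c^j-\kappa c^{j+1}$, a vector of norm at most $\rho_j$. On $I_{j,i}$, $1\le i\le n$, let $\theta$ be the multiple of $b_{j,i}$ that gives the required component. Its height is at most $2\rho_j\le1$. Let $\theta=0$ elsewhere. This control is smooth, and it gives $\xi_j=c^j$ for all $j$ and $w=0$. The remaining claims follow from Lemma~\ref{lem:res}.
\end{proof}

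Thus $s(u)$ vanishes at every stationary point. The last lemma shows that no method can make it small quickly.

\begin{lemma}\label{lem:slow}
For every method, with probability one, the following holds: for each $\nu>\nu_*$ we have $s(u^k)\ge k^{-\nu}$ for all sufficiently large $k$.
\end{lemma}

\begin{proof}
Fix $j$, and condition on the seed and on all $h_i$ with $i\ne j$. Each succession can then be simulated by one query to $h_j$, along a curve of length at most $VT/\rho_j$. After the $k$th succession, query in addition the single point $\xi_j(u^k)$. By Lemma~\ref{lem:hide}(iii), the probability that $h_j(\xi_j(u^k))<\delta_j^p$ for some $k\le K_j$ is
\[
O\big(K_j\delta_j^{n-1}\rho_j^{-n-1}\big)=O\big(\rho_j+\delta_j^{n-1}\rho_j^{-n-1}\big).
\]
This is summable in $j$. By the Borel--Cantelli lemma and \eqref{eq:s}, almost surely, for all large $j$ and all $k\le K_j$,
\[
s(u^k)\ge\eta\rho_j^{p+2}\delta_j^p=\kappa^{pj^2+O(j)} .
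\]
Given a large $k$, let $j$ be the least index with $k\le K_j$. Then $k>K_{j-1}=\kappa^{-(n-1)j^2+O(j)}$, and so $s(u^k)\ge k^{-\nu_*-o(1)}$.
\end{proof}

\subsection{Lower Bounds}
The main result follows by combining these lemmas with the oscillating term in \eqref{eq:test}.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $p\ge2$, and suppose that $\ell$ is not strictly convex on $U$. There are known data, with $N=n+3$ and $F$ of class $C^\infty$, and a random function $g$, all satisfying Assumption~\ref{as:data}, such that the following hold for every sufficiently large $\lambda$.
\begin{enumerate}
\item[(a)] For every realization of $g$, each stationary point is a global minimizer with zero virtual control, and some optimal control is of class $C^\infty$.
\item[(b)] For every method, with probability one,
\[
k^\nu\chi(z^k)\to\infty\quad\text{for each }\nu>\nu_*
\]
along every subsequence on which $u^k$ converges in $L_1$.
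\end{enumerate}
\end{theorem}

\begin{proof}
Take the test problem with $\zeta=0$ and $\lambda\ge\lambda_0$. Part (a) is Lemma~\ref{lem:stat}. For (b), work on the event of Lemma~\ref{lem:slow}. Suppose that, along some subsequence, $u^k\to\bar u$ in $L_1$ and $\chi(z^k)=O(k^{-\nu})$ with $\nu>\nu_*$. Fix $\nu_*<\nu_1<\nu_2<\nu$. Let $s_k,w_k,P_k,\theta_k$ be the quantities associated with $u^k$.

By Lemma~\ref{lem:res}, $G(u^k)=O(k^{-\nu})$. Hence $G(\bar u)=0$, and Lemma~\ref{lem:stat} gives $\lim w_k=w(\bar u)\le0$. For large $k$, \eqref{eq:Gw} with $w'=1$ yields
\[
s_k-P_k\le2G(u^k).
\]
Since $s_k\ge k^{-\nu_1}$, it follows that $P_k\ge k^{-\nu_1}/2$ for large $k$. In particular $w_k>0$, and so $w_k\to0$. Write $E_k=E(w_k)$. Because $w_k^{-2}=\log^2E_k$, \eqref{eq:P} gives
\[
18R\,E_k\log^2E_k\ge k^{-\nu_1}.
\]
Thus $E_k\ge k^{-\nu_2}$ for large $k$.

Now apply \eqref{eq:G} with $I=[2,3]$:
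\[
G(u^k)\ge E_k\int b_{[2,3]}\Big(\theta_k\sin\frac t{w_k}+\Big|\sin\frac t{w_k}\Big|\Big)dt .
\]
The functions $\theta_k$ converge in $L_1$, so the first term of the integral tends to $0$ by the Riemann--Lebesgue lemma. The second term tends to $2/\pi$. Therefore $G(u^k)\ge k^{-\nu_2}/2$ for large $k$, which contradicts $G(u^k)=O(k^{-\nu})$.
\end{proof}

\begin{remark}
The distribution of $g$ does not depend on the method. By Fubini's theorem, each method fails almost surely on some fixed $g$. Convergence in $L_1$ is weaker than the $L_\infty$ convergence considered in~\cite{mao2016}. When $n>2p+1$, Theorem~\ref{thm:main} applies in particular to the sequence in \eqref{eq:half}, whose controls therefore have no limit point on this problem.
\end{remark}

The same construction measures how much a fast method must chatter. Let $\TV(u)$ be the essential total variation of $u$ on $[0,T]$.

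\begin{theorem}\label{thm:tv}
Under the hypotheses of Theorem~\ref{thm:main}, there is a random problem, with $F$ Lipschitz in $t$, for which the following hold for every sufficiently large $\lambda$. Property (a) remains true. For every method, with probability one, for each $\nu>\nu_*$ and all large $k$,
\[
\chi(z^k)\ge\frac{k^{-\nu}}{B_k\log^4B_k},\qquad B_k\coloneqq2+\TV(u^k).
\]
The right side is read as zero if $B_k=\infty$.
\end{theorem}

\begin{proof}
For $i\ge1$, let $I_i=[t_i,t_i+l_i]$, where $t_i=3+\frac1{i+1}$ and $l_i=\frac1{i(i+1)}$. Put $\omega_i=2^{-i}l_i$ and
\[
\zeta(t)=\omega_i\sin\big(2\pi(t-t_i)/\omega_i\big)\quad\text{on }I_i .
\]
Then $\zeta$ is Lipschitz, $|\zeta|\le1$, and $\int_{I_i}|\zeta|=2\omega_il_i/\pi$. On $I_i$, the primitive of $\zeta$ that vanishes at $t_i$ also vanishes at the other endpoint, and it is bounded by $\omega_i^2/\pi$. Integration by parts gives
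\[
\Big|\int_{I_i}\zeta\theta\,dt\Big|\le\omega_i^2\TV(\theta)/\pi .
\]
Let $i\ge1$ be the least index with $2^i\ge\TV(\theta)$. Since $\sigma=s\zeta$ on $I_i$, \eqref{eq:G} yields
\[
G(u)\ge\frac{s\,\omega_il_i}{\pi}=\frac{s\,2^{-i}}{\pi i^2(i+1)^2}\ge\frac{C_5\,s}{B\log^4B},
\]
where $B=2+\TV(u)$ and $C_5>0$ is a constant. Lemmas~\ref{lem:res}--\ref{lem:slow} complete the proof.
\end{proof}

\begin{remark}
If $\chi(z^k)=O(k^{-\nu})$ with $\nu>\nu_*$, then $\TV(u^k)\ge k^{\nu-\nu_*-o(1)}$. The variation of a piecewise constant or piecewise linear control is at most proportional to its number of nodes. A fast method must therefore refine its mesh polynomially, although the problem has a smooth optimal control.
\end{remark}

\subsection{Attaining the Exponent}
We now show that $\nu_*$ cannot be lowered. The method below uses exhaustive search, and we claim no bound on its arithmetic cost. Its selection rule is the one from the measurable selection theorem of Kuratowski and Ryll-Nardzewski~\cite{krn1965}.

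\begin{theorem}\label{thm:upper}
Let $n\ge3$ and $2\le p\le n-1$. There is a deterministic method such that, for every problem satisfying Assumption~\ref{as:data} and every $\lambda>0$,
\[
\chi(z^k)=O(k^{-\nu_*}\log k),\quad J(z^k)-J^*=O(k^{-\nu_*}),
\]
and $z^k$ converges to a global minimizer of $J$, uniformly in the state and in $L_2$ in the control.
\end{theorem}

\begin{proof}
The method works in stages $j=1,2,\dots$, with accuracy $\epsilon_j=2^{-j}$. Each stage has three steps.

\textit{Sampling.} Evaluate $g$ on a grid whose spacing is a small multiple of $\epsilon_j^{1/p}$ and which covers the projection of $X$ to $\R^n$. The nodes lie on $O(\epsilon_j^{-1/\nu_*})$ segments of length at most $VT$, so this many successions suffice. Piecewise polynomial interpolation gives a uniform approximation of $g$. For a suitable spacing, the corresponding penalized cost $\hat J_j$ satisfies $|\hat J_j-J|\le\epsilon_j$ on $Z$. Put
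\[
S_j=\{z\in Z:\hat J_j(z)\le\inf_Z\hat J_j+2\epsilon_j\}.
\]
This set contains $S=\operatorname{argmin}_ZJ$, and $J\le J^*+4\epsilon_j$ on it.

\textit{Selection.} Let $\|z\|=\max\{\|x\|_\infty,\|u\|_{L_2}\}$, and fix a sequence $\bar z_1,\bar z_2,\dots$ that is dense in $Z$ in this norm. Put $Q_0^j=Z$. For $i=1,\dots,j$, let
\[
Q_i^j=Q_{i-1}^j\cap\{z:\|z-\bar z_l\|\le2^{-i}\},
\]
where $l$ is the least index for which this set meets $S_j$. Choose $\hat z_j\in Q_j^j\cap S_j$.

Define $Q_i$, $i\ge0$, by the same rule with $S$ in place of $S_j$. We claim that, for each $i$, $Q_i^j=Q_i$ for all large $j$. Suppose this holds for $i-1$. Finitely many candidate sets precede $Q_i$. Each is weakly compact and misses $S$. By lower semicontinuity, $J$ exceeds $J^*$ by a positive constant on their union, so they miss $S_j$ for large $j$. The set $Q_i$ meets $S\subset S_j$. This proves the claim.

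The sets $Q_i\cap S$ are nonempty, nested, and weakly compact, so they have a common point $z^*$. Since $Q_i$ has diameter at most $2^{1-i}$ and contains $\hat z_j$ for large $j$, we get $\|\hat z_j-z^*\|\to0$.

\textit{Correction.} Run Algorithm~\ref{algo} from $\hat z_j$ with tolerance $j\epsilon_j$. By Lemma~\ref{lem:scvx}, it takes $O(1/\epsilon_j)$ successions and moves by at most $8D/j$. Its result has $\chi\le j\epsilon_j$ and $J\le J^*+4\epsilon_j$. These results also converge to $z^*$.

After each succession, output the result of the last completed stage. Since $\nu_*\le1$, the first $j$ stages take $O(2^{j/\nu_*})$ successions. This gives the stated rates.
\end{proof}

If $p>n-1$, the theorem applies with $n-1$ in place of $p$ and gives the exponent $1$. Collecting the results, we obtain the following dichotomy.

\begin{corollary}\label{cor}
Fix $U$, $\ell$, $n\ge3$, and $2\le p\le n-1$. Let $\bar\nu$ be the supremum of all $\nu$ for which some method has, almost surely on every problem, both $\chi(z^k)=O(k^{-\nu})$ and an $L_1$ limit point of $u^k$.
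\begin{enumerate}
\item If $\ell$ is strictly convex on $U$, then $\bar\nu\ge1/2$.
\item Otherwise $\bar\nu=p/(n-1)$. In this case $p/(n-1)$ is also the best exponent that can be guaranteed for $J(z^k)-J^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:half} and Theorem~\ref{thm:strict}. The value of $\bar\nu$ in the second follows from Theorems~\ref{thm:main} and~\ref{thm:upper}. On the test problems, $J(z)-J^*\ge Rs(u)$ by Lemmas~\ref{lem:res} and~\ref{lem:stat}. So Lemma~\ref{lem:slow} and Theorem~\ref{thm:upper} give the last claim.
\end{proof}

\begin{remark}
The penalty in~\cite{mao2016} is the essential supremum of $\|v(t)\|_1$, rather than its integral. Theorems~\ref{thm:main}--\ref{thm:upper} hold for that penalty with the same proofs. The integral form is needed only for the stationarity of the limit in Theorem~\ref{thm:strict}.
\end{remark}

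\section{AN ILLUSTRATIVE CASE}

Consider the fuel cost $\ell(u)=|u|$ on a thrust ball $|u|\le u_{\max}$, as in the example of~\cite{mao2016}. This cost is affine along rays, so the second case of Corollary~\ref{cor} applies. For $p=2$, the exponent $1/2$ of \texttt{SCvx} is compatible with guaranteed limit points when $n\le4$, and incompatible when $n\ge6$. At $n=5$ our bounds leave a subpolynomial gap.

For $n=13$, the size of a rigid-body state with a quaternion, we have $\nu_*=1/6$. A residual $\epsilon$ can be reached in $O(\epsilon^{-2})$ successions. A method that also guarantees a limit point needs $\epsilon^{-6+o(1)}$ successions in the worst case. On the problem of Theorem~\ref{thm:tv}, a method that keeps the rate $k^{-1/2}$ needs meshes with at least $k^{1/3-o(1)}$ nodes.

Adding a fixed positive multiple of $|u|^2$ to the cost restores limit points, by Theorem~\ref{thm:strict}, but it changes the problem. Letting this multiple tend to zero yields a method for the original problem. Theorem~\ref{thm:main} applies to that method, whatever the schedule.

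\section{CONCLUSIONS}

We have determined the worst-case cost of the limit point guarantee sought in~\cite{mao2016}, for control-affine problems whose dynamics are learned by linearization. With a strictly convex running cost, limit points come with the usual rate $k^{-1/2}$. With any other convex running cost, and $2\le p\le n-1$, the best residual exponent compatible with a single limit point is $p/(n-1)$, the exponent of global optimization. A continuous-time theory of \texttt{SCvx} with a dimension-independent rate must therefore assume more about the problem, or accept weak or relaxed limits. It remains open whether a similar obstruction holds, in terms of arithmetic operations, for explicitly given polynomial dynamics.

\begin{thebibliography}{99}

\bibitem{mao2016} Y. Mao, M. Szmuk, and B. A\c{c}\i kme\c{s}e, ``Successive convexification of non-convex optimal control problems and its convergence properties,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016. arXiv:1608.05133.

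\bibitem{mao2018} Y. Mao, M. Szmuk, X. Xu, and B. A\c{c}\i kme\c{s}e, ``Successive convexification: A superlinearly convergent algorithm for non-convex optimal control problems,'' arXiv:1804.06539, 2018.

\bibitem{luo2024} D. Luo, P. Elango, and B. A\c{c}\i kme\c{s}e, ``Remarks on `Successive convexification: A superlinearly convergent algorithm for non-convex optimal control problems','' arXiv:2403.00733, 2024.

\bibitem{elango2024} P. Elango, D. Luo, A. G. Kamath, S. Uzun, T. Kim, and B. A\c{c}\i kme\c{s}e, ``Successive convexification for trajectory optimization with continuous-time constraint satisfaction,'' arXiv:2404.16826, 2024.

\bibitem{absil2005} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, 2005.

\bibitem{williamson1976} L. J. Williamson and E. Polak, ``Relaxed controls and the convergence of optimal control algorithms,'' \emph{SIAM J. Control Optim.}, vol.~14, 1976.

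\bibitem{bonalli2023} R. Bonalli, T. Lew, and M. Pavone, ``Analysis of theoretical and numerical properties of sequential convex programming for continuous-time optimal control,'' \emph{IEEE Trans. Automat. Control}, vol.~68, 2023. arXiv:2009.05038.

\bibitem{coron2026} J.-M. Coron, L. Deng, and X. Zhang, ``A Palais--Smale type condition for optimal control problems,'' arXiv:2610.13070, 2026.

\bibitem{cartis2011} C. Cartis, N. I. M. Gould, and Ph. L. Toint, ``On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming,'' \emph{SIAM J. Optim.}, vol.~21, 2011.

\bibitem{vavasis1993} S. A. Vavasis, ``Black-box complexity of local minimization,'' \emph{SIAM J. Optim.}, vol.~3, 1993.

\bibitem{carmon2020} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.

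\bibitem{bubeck2020} S. Bubeck and D. Mikulincer, ``How to trap a gradient flow,'' in \emph{Proc. Conf. Learning Theory}, 2020.

\bibitem{hollender2023} A. Hollender and M. Zampetakis, ``The computational complexity of finding stationary points in non-convex optimization,'' in \emph{Proc. Conf. Learning Theory}, 2023. arXiv:2310.09157.

\bibitem{nemirovski1983} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{kornowski2022} G. Kornowski and O. Shamir, ``Oracle complexity in nonsmooth nonconvex optimization,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022. arXiv:2104.06763.

\bibitem{visintin1984} A. Visintin, ``Strong convergence results related to strict convexity,'' \emph{Comm. Partial Differential Equations}, vol.~9, 1984.

\bibitem{krn1965} K. Kuratowski and C. Ryll-Nardzewski, ``A general theorem on selectors,'' \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.}, vol.~13, 1965.

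\end{thebibliography}

\end{document}
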